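\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Least squares estimation for the fractional Ornstein--Uhlenbeck sheet:\\ full range of consistency, exact rates and limit laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\widehat\theta_{T,S}$ be the least squares estimator of the drift $\theta>0$ of an Ornstein--Uhlenbeck sheet observed on $[0,T]\times[0,S]$ and driven by a fractional Brownian sheet with Hurst parameters $\alpha,\beta$. Clarke De la Cerda and Tudor stated its strong consistency for $\alpha,\beta\in(\frac12,\frac58)$. We prove strong consistency for all $\alpha,\beta\in(\frac14,1)$, which is exactly the range in which the estimator is defined. It is enough that the area $TS$ tends to infinity with $T,S\ge1$. In the whole range we find the exact rate of convergence and the limit law. The limit is Gaussian if $\alpha+\beta<\frac74$, of Rosenblatt type if $\alpha+\beta>\frac74$, and an independent sum of the two if $\alpha+\beta=\frac74$. In particular, for $\alpha,\beta\in(\frac12,\frac58)$ the estimator is asymptotically normal with rate $(TS)^{3/4}$. This corrects an earlier claim of non-normality.
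\end{abstract}

\vskip0.3cm
{\bf 2020 AMS Classification Numbers:} 60G22, 60H07, 60F05, 62F12, 62M40.

\section{Introduction}

Let $B^{\alpha,\beta}$ be a fractional Brownian sheet with Hurst parameters $\alpha,\beta\in(0,1)$, and let $\theta>0$. The fractional Ornstein--Uhlenbeck sheet is the continuous solution of
\begin{equation}\label{eq}
X_{t,s}=-\theta\int_0^t\int_0^s X_{u,v}\,dv\,du+B^{\alpha,\beta}_{t,s},\qquad t,s\ge0.
\end{equation}
This paper is about the estimation of $\theta$ on a large rectangle $[0,T]\times[0,S]$.

The one-parameter problem is well understood. Kleptsyna and Le Breton \cite{KB} studied the maximum likelihood estimator. Hu and Nualart \cite{HN} introduced a least squares estimator based on the divergence integral. Hu, Nualart and Zhou \cite{HNZ} treated it for every Hurst parameter $H$, with a Gaussian limit for $H\le\frac34$ and a Rosenblatt limit for $H>\frac34$. With two parameters, equations such as (\ref{eq}) are studied in \cite{ENO} and likelihood methods in \cite{SoTu}. The closest work to ours is that of Clarke De la Cerda and Tudor \cite{CT}, who adapted the estimator of \cite{HN} to (\ref{eq}). Their estimator is
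\begin{equation}\label{est}
\widehat\theta_{T,S}=-\frac{\int_0^T\int_0^S X_{t,s}\,dX_{t,s}}{\int_0^T\int_0^S X_{t,s}^2\,ds\,dt}=\theta-\frac{F_{T,S}}{G_{T,S}},
\end{equation}
where
\[
F_{T,S}=\int_0^T\int_0^S X_{t,s}\,dB^{\alpha,\beta}_{t,s},\qquad G_{T,S}=\int_0^T\int_0^S X_{t,s}^2\,ds\,dt,
\]
and $F_{T,S}$ is a divergence integral. The main theorem of \cite{CT} states that $\widehat\theta_{T,S}\to\theta$ almost surely as $T,S\to\infty$, provided $\alpha,\beta\in(\frac12,\frac58)$. That paper also asserts that the estimator is not asymptotically normal. We know of no later work that enlarges this range or finds the exact rate or the limit law.

We settle these questions. The integral $F_{T,S}$ exists if and only if $\alpha,\beta>\frac14$ (Proposition \ref{exist}). For such $\alpha,\beta$ put
\[
\lambda=\theta TS,\qquad\delta=|\alpha-\beta|,
\]
and
\begin{equation}\label{rate}
r(\lambda)=\begin{cases}
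\lambda^{3/4}&\text{if }\delta<\frac14\text{ and }\alpha+\beta\le\frac74,\\
\lambda^{5/2-\alpha-\beta}&\text{if }\alpha+\beta>\frac74\quad(\text{which forces }\delta<\frac14),\\
\lambda^{3/4}(\log\lambda)^{-1/2}&\text{if }\delta=\frac14,\\
\lambda^{1-\delta}&\text{if }\frac14<\delta<\frac12,\\
\lambda^{1/2}\log\lambda&\text{if }\delta=\frac12,\\
\lambda^{1/2}&\text{if }\delta>\frac12.
\end{cases}
\end{equation}
Theorem \ref{main1} shows that, almost surely,
\[
\widehat\theta_{T,S}-\theta=O\Big(\frac{\log\log\lambda}{r(\lambda)}\Big)\qquad\text{as }TS\to\infty\text{ with }T,S\ge1.
\]
One side of the rectangle may therefore stay fixed. Theorem \ref{main2} shows that $r(\lambda)(\widehat\theta_{T,S}-\theta)$ has a nondegenerate limit law, which we identify. It is Gaussian if and only if $\alpha+\beta<\frac74$. For example,
\begin{equation}\label{example}
(TS)^{3/4}\big(\widehat\theta_{T,S}-\theta\big)\xrightarrow{\ \rm law\ }N\Big(0,\frac{9\pi}{8}\sqrt\theta\Big)\qquad\text{whenever }\tfrac14<\alpha=\beta<\tfrac78.
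\end{equation}
So the non-normality assertion of \cite{CT} does not hold. Remark \ref{compare} explains the discrepancy.

From \cite{CT} we take the representation of $X$ through the Bessel function $J_0$, and the idea of combining hypercontractivity with the Borel--Cantelli lemma. We use none of the estimates of that paper. They replace $J_0$ by its envelope, whereas the true orders of magnitude depend on its oscillations. We work instead with the Fourier transform of the damped kernel, which is a rational function. We then compare products of truncated convolution operators with a single such operator. This kind of comparison is classical for Toeplitz quadratic forms (see \cite{GST}). Here the symbol depends on $\lambda$ and peaks along a hyperbola that moves to infinity, so we prove the version we need.

Section 2 collects the probabilistic and analytic tools. Section 3 computes the asymptotic size of the kernel of the solution. Strong consistency is proved in Section 4, and the limit laws in Section 5.

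\section{Preliminaries}

We write $\hat g(\xi)=\int e^{-i\xi x}g(x)\,dx$. The inverse Fourier transform of $m$ is $\check m$, and $m(D)$ is the Fourier multiplier with symbol $m$. We set $\jb\xi=(1+\xi^2)^{1/2}$ and $L^2_a=L^2(\R,\jb\xi^a d\xi)$. Unless otherwise indicated, the constants in $\lesssim$ and $\asymp$ depend only on the Hurst parameters. Hilbert spaces are complexified when necessary, with scalar products linear in the first argument. An element $k$ of a tensor product of two Hilbert spaces is also viewed as a Hilbert--Schmidt operator, with operator norm $\|k\|_{\op}$.

For $H\in(0,1)$ let $c_H=\Gamma(2H+1)\sin(\pi H)$. The Hilbert space $\cH^H$ of fractional Brownian motion is the completion of the step functions for the norm
\[
\|g\|_{\cH^H}^2=\frac{c_H}{2\pi}\int_\R|\hat g(\xi)|^2|\xi|^{1-2H}d\xi.
\]
It consists of the tempered distributions with $\hat g\in L^2(|\xi|^{1-2H}d\xi)$. For $H>\frac12$ and $g\in L^2([0,1])$, the squared norm equals $H(2H-1)\iint g(t)\overline{g(u)}|t-u|^{2H-2}dt\,du$. See \cite{PT} for these facts. Thus $\Lambda_H=\sqrt{c_H}\,|D|^{1/2-H}$ is an isometry of $\cH^H$ onto $L^2(\R)$, and it commutes with complex conjugation. We realize the sheet as $B^{\alpha,\beta}_{t,s}=B(1_{[0,t]\times[0,s]})$, where $B$ is an isonormal Gaussian process on $\cH=\cH^\alpha\otimes\cH^\beta$.

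For a kernel $k$ put $k^\dagger(x,y)=\overline{k(y,x)}$. If $k\in\cH\otimes\cH$ is real, its symmetrization is $\tilde k=\frac12(k+k^\dagger)$ and its double Wiener--It\^o integral is
\[
I_2(k)=\sum_i\mu_i\big(B(\phi_i)^2-1\big),
\]
where $\mu_i$ and $\phi_i$ are the eigenvalues and orthonormal eigenvectors of $\tilde k$. We have (see \cite[Chapter 2]{NP})
\begin{equation}\label{chaos}
\E I_2(k)^2=2\|\tilde k\|^2=\|k\|^2+\jb{k,k^\dagger},\qquad\|I_2(k)\|_{L^p}\le(p-1)\|I_2(k)\|_{L^2}\quad(p\ge2).
\end{equation}
The first lemma is a special case of results in \cite{NuPe,NR}. We include its short proof.

\begin{lemma}\label{clt}
Let $k_n,k\in\cH\otimes\cH$ be real, with $\E I_2(k_n)^2\to A>0$ and $\|k_n\|_{\op}\to0$. Then $(I_2(k_n),I_2(k))$ converges in law to $(\sqrt A\,Z,I_2(k))$, where $Z$ is standard normal and independent of $I_2(k)$.
\end{lemma}
\pf We may take the kernels symmetric. The sum of the fourth powers of the eigenvalues of $k_n$ is at most $\|k_n\|_{\op}^2\|k_n\|^2\to0$. Lyapunov's theorem gives $I_2(k_n)\to N(0,A)$. Let $\pi_q$ be the projection on the first $q$ eigenvectors of $k$, and let $k_n'=(1-\pi_q)k_n(1-\pi_q)$. Then $I_2(k_n')$ is independent of $I_2(\pi_qk\pi_q)$, and $\|k_n-k_n'\|\le2\sqrt q\,\|k_n\|_{\op}$. Let $n\to\infty$ and then $q\to\infty$. \qed

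We will treat the denominator and the numerator of (\ref{est}) together, using an index $j=1$ for the former and $j=2$ for the latter. Put
\[
\cE_1^H=L^2(\R)\otimes\cH^H,\qquad\cE_2^H=\cH^H\otimes\cH^H.
\]
Let $\Lambda:\cE_j^H\to L^2(\R^2)$ be the isometry $\mathrm{Id}\otimes\Lambda_H$ if $j=1$, and $\Lambda_H\otimes\Lambda_H$ if $j=2$. With $\chi_\pm(t)=1_{[0,1]}(t)e^{\pm t}$, define a bounded operator $W:L^2(\R)\to L^2(\R^2)$ by
\[
Wm(t,u)=\chi_+(t)\,\check m(t-u)\,\chi_-(u).
\]
For an interval $I\subset[0,1]$ put $W_Im(t,u)=1_I(t)Wm(t,u)$.

\begin{lemma}\label{W}
Let $H\in(\frac14,1)$, $j\in\{1,2\}$ and $a=j(1-2H)$. Write $n=\jb\cdot^{a/2}m$.
\begin{enumerate}
\item[(i)] $W$ extends from $L^2\cap L^2_a$ to a bounded operator $L^2_a\to\cE_j^H$. There are bounded operators $P,Q$ on $L^2(\R)$, not depending on $m$, such that $\Lambda Wm$ is the kernel of $P\,n(D)\,Q^*$ whenever $n\in L^2\cap L^\infty$.
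\item[(ii)] For $m\in L^2_a$ we have $\|\Lambda Wm-c_H^{j/2}Wn\|_{L^2(\R^2)}\lesssim\|m\|_{L^2_{a-1}}$.
\item[(iii)] If $j=2$, then $W_I:L^2_a\to\cE_2^H$ has norm $\lesssim|I|^{1/4}$.
\end{enumerate}
\end{lemma}
\pf For $|\gamma|<\frac12$, multiplication by the indicator of an interval is bounded on the Sobolev space $\jb D^{-\gamma}L^2(\R)$. This is proved in \cite{St} for $\gamma\ge0$ and follows by duality for $\gamma<0$. The same then holds for multiplication by $\chi_\pm$. It follows that
\[
P_\pm^\gamma=|D|^\gamma\chi_\pm\jb D^{-\gamma}
\]
is bounded on $L^2(\R)$. For $\gamma\ge0$ this is immediate. For $\gamma<0$ we also use that $|\xi|^{2\gamma}$ is locally integrable, and that $\sup_{|\xi|\le1}|\hat g(\xi)|\lesssim\|\jb D^\gamma g\|_{L^2}$ for $g$ supported in $[0,1]$.

Next, $|\hat\chi_\pm(\xi)|\lesssim\jb\xi^{-1}$. Computing the Hilbert--Schmidt norm in Fourier variables gives
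\begin{equation}\label{comm}
\|(P_\pm^\gamma-\chi_\pm)n(D)\|_{HS}^2\lesssim\iint\frac{(|\xi|^\gamma\jb\zeta^{-\gamma}-1)^2}{\jb{\xi-\zeta}^2}|n(\zeta)|^2d\xi\,d\zeta\lesssim\int\frac{|n(\zeta)|^2}{\jb\zeta}d\zeta.
\end{equation}
To check the second inequality, note that the integral in $\xi$ is bounded for $|\zeta|\le2$. Let $|\zeta|>2$. On $|\xi-\zeta|\le|\zeta|/2$ the fraction is $O(\zeta^{-2})$, by the mean value theorem. Elsewhere $\jb{\xi-\zeta}\gtrsim|\xi|+|\zeta|$, and rescaling $\xi$ by $|\zeta|$ gives a contribution $O(|\zeta|^{-1})$, because $|2\gamma|<1$.

Now take $\gamma=\frac12-H$ and $\gamma'=(j-1)\gamma$, so that $\gamma+\gamma'=a/2$. If $m$ is bounded with compact support, then $c_H^{-j/2}\Lambda Wm$ is the kernel of
\[
P_+^{\gamma'}n(D)(P_-^\gamma)^*=\chi_+n(D)\chi_-+(P_+^{\gamma'}-\chi_+)n(D)(P_-^\gamma)^*+\chi_+n(D)(P_-^\gamma-\chi_-)^*.
\]
The first operator on the right has kernel $Wn$. The other two are controlled by (\ref{comm}). This proves (i) and (ii) for such $m$, and the general case follows by density.

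For (iii), replace $\chi_+$ by $\chi_I=1_I\chi_+$. We have $|\hat\chi_I(\xi)|\lesssim\min(|I|,\jb\xi^{-1})\le|I|^{1/4}\jb\xi^{-3/4}$. Since $-1<2\gamma<\frac12$, the same splitting gives $\int|\xi|^{2\gamma}\jb{\xi-\zeta}^{-3/2}d\xi\lesssim\jb\zeta^{2\gamma}$. Hence
\[
\big\||D|^\gamma\chi_I\jb D^{-\gamma}n(D)\big\|_{HS}\lesssim|I|^{1/4}\|n\|_{L^2},
\]
and it remains to compose with the bounded operator $(P_-^\gamma)^*$. \qed

The estimates of Lemma \ref{W} concern bounded linear maps between Hilbert spaces. They can therefore be tensorized. In particular they hold for Hilbert-valued $m$.

\section{The solution and its kernel}

Picard iteration in (\ref{eq}) gives, for all $\alpha,\beta\in(0,1)$, the formula used in \cite{CT}:
\[
X_{t,s}=B\big(f(t,s,\cdot,\cdot)\big),\qquad f(t,s,u,v)=1_{[0,t]}(u)1_{[0,s]}(v)J_0\big(2\sqrt{\theta(t-u)(s-v)}\big),
\]
where $J_0(2\sqrt x)=\sum_{n\ge0}(-x)^n/n!^2$. The iterated integrals commute with $B$ because $(t,s)\mapsto1_{[0,t]\times[0,s]}$ is continuous in $\cH$.

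Let $f_{T,S}=f\,1_{\{t\le T,\,s\le S\}}$. The process $X1_{[0,T]\times[0,S]}$ lies in the first chaos, so it belongs to $L^2(\Omega;\cH)$ exactly when $f_{T,S}\in\cH\otimes\cH$. In that case it is in the domain of the divergence, and $F_{T,S}=I_2(f_{T,S})$; see \cite[Section 1.3]{N}.

Let $K_\lambda$, $F^\lambda$ and $G^\lambda$ denote $f_{1,1}$, $F_{1,1}$ and $G_{1,1}$ with $\theta$ replaced by $\lambda=\theta TS$. By self-similarity of the sheet,
\begin{equation}\label{scale}
(F_{T,S},G_{T,S})\overset{\rm law}{=}T^{2\alpha}S^{2\beta}\,(F^\lambda,\,TS\,G^\lambda),\qquad\frac{\widehat\theta_{T,S}}{\theta}-1\overset{\rm law}{=}-\frac{F^\lambda}{\lambda G^\lambda}.
\end{equation}

By symmetry we may assume $\alpha\le\beta$. \emph{From now on, except in Proposition \ref{exist}, we suppose $\frac14<\alpha\le\beta<1$.} For $j\in\{1,2\}$ put
\[
a=j(1-2\alpha),\quad b=j(1-2\beta),\quad d=\frac{a-b}2=j\delta,\quad\nu=\frac{a+b-1}2,\quad w(\xi,\eta)=\jb\xi^a\jb\eta^b.
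\]
Then $-2<b\le a<1$ and $a-1=\nu+d-\frac12$. If $j=1$, then $\nu=\frac12-\alpha-\beta>-\frac32$. If $j=2$, then $\nu+2=2(\frac74-\alpha-\beta)$. If $\nu\le-2$, then $a,b<-1$ and $d<\frac12$. The relevant normalization is
\begin{equation}\label{V}
V_j(\lambda)=\begin{cases}\lambda^\nu&\text{if }d<\frac12,\\ \lambda^\nu\log\lambda&\text{if }d=\frac12,\\ \lambda^{a-1}&\text{if }d>\frac12.\end{cases}
\end{equation}

After reordering the variables, $\cE_j^\alpha\otimes\cE_j^\beta$ is $L^2(\R^2)\otimes\cH$ for $j=1$ and $\cH\otimes\cH$ for $j=2$. In these two spaces, Lemma \ref{W}(i) gives, for $m\in L^2(w)$,
\begin{equation}\label{bounds}
\|(W\otimes W)m\|^2\lesssim\iint w|m|^2d\xi\,d\eta,\qquad\|(W\otimes W)m\|_{\op}^2\lesssim\sup w|m|^2.
\end{equation}
Termwise integration shows that $\int_0^\infty e^{-px}J_0(2\sqrt{\lambda xy})\,dx=p^{-1}e^{-\lambda y/p}$ for $\mathrm{Re}\,p>0$. Taking the Fourier transform of $1_{\{x,y>0\}}e^{-x-y}J_0(2\sqrt{\lambda xy})$, we obtain
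\begin{equation}\label{symbol}
K_\lambda=(W\otimes W)m_\lambda,\qquad m_\lambda(\xi,\eta)=\frac1{\lambda+(1+i\xi)(1+i\eta)}.
\end{equation}
We split $K_\lambda=K_\lambda^\lo+K_\lambda^\hi$, where the two parts have symbols $m_\lambda1_{\{|\xi|\le\lambda^{1/4}\}}$ and $m_\lambda1_{\{|\xi|>\lambda^{1/4}\}}$. Both parts are real.

The next lemma locates the frequencies that matter. Put $g_\lambda(\xi)=\int w|m_\lambda|^2d\eta$ and, for $\eps\in(0,1)$,
\[
U_{\lambda,\eps}=\begin{cases}\{\eps\sqrt\lambda\le|\xi|\le\sqrt\lambda/\eps\}&\text{if }d<\frac12,\\ \{\sqrt\lambda\log\lambda\le|\xi|\le\lambda/\log\lambda\}&\text{if }d=\frac12,\\ \{\eps\lambda\le|\xi|\le\lambda/\eps\}&\text{if }d>\frac12.\end{cases}
\]

\begin{lemma}\label{sym}
The following hold for $\lambda\ge3$, with limits taken as $\lambda\to\infty$.
\begin{enumerate}
\item[(i)] $\sup_\eta w|m_\lambda|^2\lesssim\lambda^{-1/2}V_j(\lambda)+\lambda^{-2}\jb\xi^{\min(a,0)}$.
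\item[(ii)] $\int g_\lambda\lesssim V_j(\lambda)+\lambda^{-2}$.
\item[(iii)] If $\nu<-2$, then $\int_{|\xi|>\lambda^{1/4}}g_\lambda=o(\lambda^{-2})$. If $\nu\ge-2$, then
\[
\lim_{\eps\to0}\limsup_{\lambda\to\infty}\frac1{V_j(\lambda)}\int_{\{|\xi|>\lambda^{1/4}\}\setminus U_{\lambda,\eps}}g_\lambda=0.
\]
\item[(iv)] If $\nu>-2$, then $\int_{|\xi|\le\lambda^{1/4}}g_\lambda=o(V_j(\lambda))$. If $\nu\le-2$, then $\lambda m_\lambda1_{\{|\xi|\le\lambda^{1/4}\}}\to1$ in $L^2(w)$.
\end{enumerate}
\end{lemma}
\pf Put $x=\jb\xi$ and $z=\lambda/(1+i\xi)$, and let
\[
\rho=1+\mathrm{Re}\,z=1+\lambda/x^2,\qquad R=|1+z|\asymp1+\lambda/x.
\]
Then $1\le\rho\le R$ and $|m_\lambda|^2=x^{-2}|1+z+i\eta|^{-2}$. The quantity $|1+z+i\eta|^2=\rho^2+(\eta+\mathrm{Im}\,z)^2$ is at least $R^2/4$ if $|\eta|\le R/2$, and at least $\eta^2/4$ if $|\eta|\ge2R$. In the remaining range, $\jb\eta\asymp R$. Consequently
\begin{align}
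\sup_\eta w|m_\lambda|^2&\lesssim x^{a-2}\big(R^b\rho^{-2}+R^{-2}\big),\label{sup}\\
\int_{|\eta|>R/2}w|m_\lambda|^2d\eta&\lesssim x^{a-2}R^b\rho^{-1}=:g^*_\lambda(\xi),\label{out}\\
\int_{|\eta|\le R/2}w|m_\lambda|^2d\eta&\lesssim x^{a-2}R^{-2}\int_0^R\jb\eta^bd\eta\lesssim g^*_\lambda(\xi)+x^{a-2}R^{-2}\ell(R),\nonumber
\end{align}
where $\ell(R)=1+\log R$ if $b=-1$ and $\ell(R)=1$ otherwise. If $x\ge\sqrt\lambda$, then $\rho\le2$, and the last term is $\lesssim g_\lambda^*$ because $b>-2$. Hence $g_\lambda\lesssim g_\lambda^*+g_\lambda^0$, where
\begin{equation}\label{g}
g^0_\lambda(\xi)=\ell(\lambda)\lambda^{-2}x^a1_{\{x\le\sqrt\lambda\}},\qquad
g^*_\lambda(\xi)\asymp\begin{cases}\lambda^{b-1}x^{2d}&\text{if }x\le\sqrt\lambda,\\ \lambda^bx^{2d-2}&\text{if }\sqrt\lambda\le x\le\lambda,\\ x^{a-2}&\text{if }x\ge\lambda.\end{cases}
\end{equation}

The first term in (\ref{sup}) is $g_\lambda^*/\rho$. By (\ref{g}) it is bounded by a constant times the sum of its values at $x=\sqrt\lambda$ and $x=\lambda$. These are of order $\lambda^{\nu-1/2}$ and $\lambda^{a-2}$. The second term is of order $x^a(x+\lambda)^{-2}\lesssim\lambda^{a-2}+\lambda^{-2}x^{\min(a,0)}$. Since $V_j(\lambda)\gtrsim\lambda^\nu+\lambda^{a-1}$, we get (i).

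Integrating (\ref{g}) gives $\int g_\lambda^*\lesssim V_j(\lambda)$ and $\int_{|\xi|\le\lambda^{1/4}}g_\lambda^*=o(\lambda^\nu)$. For fixed $\eps$ and large $\lambda$ it also gives
\[
\int_{\R\setminus U_{\lambda,\eps}}g_\lambda^*\lesssim\begin{cases}(\eps^{1+2d}+\eps^{1-2d})\lambda^\nu+\lambda^{a-1}&\text{if }d<\frac12,\\ \lambda^\nu\log\log\lambda&\text{if }d=\frac12,\\ \lambda^\nu+(\eps^{2d-1}+\eps^{1-a})\lambda^{a-1}&\text{if }d>\frac12.\end{cases}
\]
If $\nu>-2$, then $\int g_\lambda^0\lesssim(\lambda^{-2}+\lambda^{(a-3)/2})\log^2\lambda=o(\lambda^\nu)$, again because $b>-2$. If $\nu\le-2$, then $\ell=1$ and $a<-1$. In that case $\int g_\lambda^0\lesssim\lambda^{-2}$ and $\int_{|\xi|>\lambda^{1/4}}g_\lambda^0=o(\lambda^{-2})$. This proves (ii), (iii) and the first part of (iv).

Finally let $\nu\le-2$, so that $w$ is integrable. On the set $\{|\xi|\le\lambda^{1/4},\,|\eta|\le R/2\}$ we have $\lambda|m_\lambda|\le2\lambda/|\lambda+1+i\xi|\le2$. Every fixed point lies in this set for large $\lambda$, and $\lambda m_\lambda\to1$ pointwise. By dominated convergence, $\lambda m_\lambda$ restricted to this set tends to $1$ in $L^2(w)$. By (\ref{out}), the part with $|\xi|\le\lambda^{1/4}$ and $|\eta|>R/2$ has squared norm $o(\lambda^{2+\nu})=o(1)$. \qed

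To obtain exact constants we need the kernels
\[
e_z(s,v)=1_{\{0\le v\le s\le1\}}e^{-z(s-v)},\qquad\mathrm{Re}\,z\ge0.
\]
Note that $e_z$ is the image under $W$ of $\eta\mapsto(1+z+i\eta)^{-1}$. Since $b<1$, Lemma \ref{W}(i) shows that $z\mapsto e_z$ is continuous with values in $\cE_j^\beta$.

\begin{lemma}\label{ez}
Let $\omega\in\R$ with $|\omega|\to\infty$. Uniformly for $\zeta,\zeta'$ in bounded subsets of $\{\mathrm{Re}\,\zeta\ge0\}$,
\[
|\omega|^{-b}\jb{e_{\zeta-i\omega},e_{\zeta'-i\omega}}_{\cE_j^\beta}\to c_\beta^j\int_0^1(1-y)e^{-(\zeta+\overline{\zeta'})y}dy.
\]
If $j=2$, we also have $|\omega|^{-b}\jb{e_{\zeta-i\omega},e^\dagger_{\zeta'-i\omega}}_{\cE_2^\beta}\to0$ with the same uniformity.
\end{lemma}
\pf In this proof constants may depend on the bounded set. Let $m(\eta)=(1+\zeta+i(\eta-\omega))^{-1}$, so that $|m(\eta)|\lesssim\jb{\eta-\omega}^{-1}$. We claim that
\[
\|m\|^2_{L^2_{b-1}}+\big\|(\jb\cdot^{b/2}-|\omega|^{b/2})m\big\|_{L^2}^2=o(|\omega|^b).
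\]
On $|\eta-\omega|\le|\omega|/2$ we have $\jb\eta\asymp|\omega|$ and $|\jb\eta^{b/2}-|\omega|^{b/2}|\lesssim|\omega|^{b/2-1}\jb{\eta-\omega}$. This range contributes $O(|\omega|^{b-1})$. The rest contributes at most a constant times
\[
\int_\R\frac{\jb\eta^b+|\omega|^b}{(|\eta|+|\omega|)^2}d\eta\lesssim|\omega|^{b-1}+|\omega|^{-2}\log|\omega|.
\]
As $b>-2$, the claim follows. Lemma \ref{W}(ii) now gives
\[
\Lambda e_{\zeta-i\omega}=c_\beta^{j/2}|\omega|^{b/2}\big(e_{\zeta-i\omega}+o(1)\big)\quad\text{in }L^2(\R^2).
\]
The first assertion follows by computing the scalar product in $L^2(\R^2)$. For the second, $\Lambda$ commutes with $\dagger$ when $j=2$, and $e_z$ and $e_{z'}^\dagger$ are supported on opposite sides of the diagonal. \qed

Let $\Phi(d)=(\frac14-d^2)(\frac94-d^2)$. We define
\begin{equation}\label{A}
A_j=\frac{(c_\alpha c_\beta)^j}{2\pi\,\Phi(j\delta)}\quad\text{if }j\delta<\tfrac12,\qquad A_j=\frac{(c_\alpha c_\beta)^j}{4\pi}\quad\text{if }j\delta=\tfrac12,
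\end{equation}
and in the remaining cases
\begin{equation}\label{A2}
\begin{aligned}
A_1&=\frac{c_\alpha}{2\pi}\int_\R|\omega|^{2\alpha-1}\|e_{-i\omega}\|^2_{\cE_1^\beta}\,d\omega&&\text{if }\delta>\tfrac12,\\
A_2&=\frac{c_\alpha^2}{4\pi}\int_\R|\omega|^{4\alpha-2}\|e_{-i\omega}-e_{-i\omega}^\dagger\|^2_{\cE_2^\beta}\,d\omega&&\text{if }\delta>\tfrac14.
\end{aligned}
\end{equation}
The integrands in (\ref{A2}) are positive, and they are $O(|\omega|^{-a}\jb\omega^b)$ by Lemma \ref{ez}. Since $a<1$ and $a-b>1$ there, we always have $0<A_j<\infty$.

\begin{prop}\label{norm}
As $\lambda\to\infty$, $\|K_\lambda^\hi\|^2_{L^2(\R^2)\otimes\cH}\sim A_1V_1(\lambda)$. If $\alpha+\beta\le\frac74$, then also $\E I_2(K_\lambda^\hi)^2\sim A_2V_2(\lambda)$.
\end{prop}
\pf In both cases $\nu\ge-2$. Write $V=V_j(\lambda)$ and consider the $\cE_j^\beta$-valued function
\[
n_\lambda(\xi)=1_{\{|\xi|>\lambda^{1/4}\}}\jb\xi^{a/2}\,W\big(m_\lambda(\xi,\cdot)\big)=1_{\{|\xi|>\lambda^{1/4}\}}\frac{\jb\xi^{a/2}}{1+i\xi}\,e_{\lambda/(1+i\xi)}.
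\]
We have $\|n_\lambda(\xi)\|^2\lesssim g_\lambda(\xi)$, so $\int\|n_\lambda\|^2\lesssim V$. Lemma \ref{W}(ii), applied in the variables $(t,u)$, gives
\begin{equation}\label{approx}
\big\|(\Lambda\otimes\mathrm{Id})K_\lambda^\hi-c_\alpha^{j/2}Wn_\lambda\big\|^2_{L^2(\R^2;\cE_j^\beta)}\lesssim\lambda^{-1/4}V.
\end{equation}

Let $h_0(x)=(1-|x|)_+$ and $h(x)=e^{2x}h_0(x)$. Both have integrable Fourier transforms. In what follows, formulas containing $\dagger$ concern $j=2$ only. By the definition of $W$,
\[
\|Wn_\lambda\|^2=\int h(x)\|\check n_\lambda(x)\|^2dx,\qquad\jb{Wn_\lambda,(Wn_\lambda)^\dagger}=\int h_0(x)\jb{\check n_\lambda(x),\check n_\lambda(-x)^\dagger}dx.
\]
The function $x\mapsto\check n_\lambda(-x)^\dagger$ has Fourier transform $n_\lambda(\xi)^\dagger$. Plancherel's theorem therefore yields
\begin{equation}\label{planch}
\frac{\|Wn_\lambda\|^2}V=\frac1{2\pi}\int\hat h(\tau)C_\lambda(\tau)d\tau,\qquad\frac{\jb{Wn_\lambda,(Wn_\lambda)^\dagger}}V=\frac1{2\pi}\int\hat h_0(\tau)C'_\lambda(\tau)d\tau,
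\end{equation}
where
\[
C_\lambda(\tau)=\frac1{2\pi V}\int\jb{n_\lambda(\xi),n_\lambda(\xi+\tau)}d\xi,\qquad C'_\lambda(\tau)=\frac1{2\pi V}\int\jb{n_\lambda(\xi),n_\lambda(\xi+\tau)^\dagger}d\xi.
\]
By the Cauchy--Schwarz inequality these functions are bounded uniformly in $\lambda$ and $\tau$. So it suffices to find their limits for fixed $\tau$. By Cauchy--Schwarz and Lemma \ref{sym}(iii), we may restrict $\xi$ to $U_{\lambda,\eps}$, let $\lambda\to\infty$, and then let $\eps\to0$. Uniformly on $U_{\lambda,\eps}$,
\[
n_\lambda(\xi+\tau)=(1+o(1))\frac{|\xi|^{a/2}}{i\xi}\,e_{\zeta_\tau-i\omega},\qquad\omega=\frac\lambda\xi,\qquad\zeta_\tau=\frac{\lambda(1+i\tau)}{\xi(\xi+\tau-i)}.
\]
Here $\zeta_\tau-i\omega=\lambda/(1+i(\xi+\tau))$, so $\mathrm{Re}\,\zeta_\tau\ge0$.

\medskip\noindent\emph{Case $d<\frac12$.} Put $\xi=\kappa\sqrt\lambda$. Uniformly for $\eps\le|\kappa|\le1/\eps$, we have $|\omega|\to\infty$ and $\zeta_\tau\to(1+i\tau)/\kappa^2$. Moreover $|\xi|^{a-2}|\omega|^bd\xi=\lambda^\nu|\kappa|^{2d-2}d\kappa$. Lemma \ref{ez} gives $C'_\lambda(\tau)\to0$ and
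\begin{align*}
C_\lambda(\tau)&\to\frac{c_\beta^j}{2\pi}\int_\R|\kappa|^{2d-2}\int_0^1(1-y)e^{-(2-i\tau)y/\kappa^2}dy\,d\kappa\\
&=\frac{c_\beta^j}{2\pi}\int_0^1(1-y)y^{d-1/2}dy\int_0^\infty x^{-d-1/2}e^{-2x+i\tau x}dx.
\end{align*}
We substituted $x=y/\kappa^2$; all the integrals converge absolutely. By (\ref{planch}) and Fourier inversion,
\[
\frac{\|Wn_\lambda\|^2}V\to\frac{c_\beta^j}{2\pi}\int_0^1(1-y)y^{d-1/2}dy\int_0^1(1-x)x^{-d-1/2}dx=\frac{c_\beta^j}{2\pi\Phi(d)}.
\]

\noindent\emph{Case $d=\frac12$.} Now $|\omega|\to\infty$ and $\zeta_\tau\to0$ uniformly on $U_{\lambda,\eps}$. Also $|\xi|^{a-2}|\omega|^b=\lambda^\nu/|\xi|$ and $\int_{U_{\lambda,\eps}}d\xi/|\xi|\sim\log\lambda$. Lemma \ref{ez} gives $C_\lambda(\tau)\to c_\beta^j/(4\pi)$ and $C'_\lambda(\tau)\to0$.

\medskip\noindent\emph{Case $d>\frac12$.} Now $\eps\le|\omega|\le1/\eps$ and $\zeta_\tau\to0$ uniformly. The measure $|\xi|^{a-2}d\xi$ becomes $\lambda^{a-1}|\omega|^{-a}d\omega$. By continuity of $z\mapsto e_z$,
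\[
C_\lambda(\tau)\to\frac1{2\pi}\int_\R|\omega|^{-a}\|e_{-i\omega}\|^2d\omega,\qquad C'_\lambda(\tau)\to-\frac1{2\pi}\int_\R|\omega|^{-a}\jb{e_{-i\omega},e_{-i\omega}^\dagger}d\omega.
\]
The minus sign comes from conjugating the factor $1/(i\xi)$.

\medskip
In the last two cases the limits do not depend on $\tau$. Since $h(0)=h_0(0)=1$, they are also the limits of the two expressions in (\ref{planch}). For $j=1$ the result now follows from (\ref{approx}). For $j=2$ it follows from (\ref{approx}), (\ref{chaos}) and the identity $\|e\|^2-\mathrm{Re}\jb{e,e^\dagger}=\frac12\|e-e^\dagger\|^2$. \qed

\section{Almost sure behavior of the least squares estimator}

We study first the numerator $F_{T,S}$ and then the denominator $G_{T,S}$. In this section, $TS\to\infty$ is always understood with $T,S\ge1$. We begin by determining when the numerator exists.

\begin{prop}\label{exist}
Let $\alpha,\beta\in(0,1)$ and $T,S>0$. If $\min(\alpha,\beta)>\frac14$, then $f_{T,S}\in\cH\otimes\cH$. Otherwise neither $f_{T,S}$ nor its symmetrization belongs to $\cH\otimes\cH$. Thus $F_{T,S}$ is defined if and only if $\alpha,\beta>\frac14$.
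\end{prop}
\pf By scaling it suffices to consider $K_\lambda$ for a fixed $\lambda>0$. The function $\jb\xi\jb\eta\,m_\lambda(\xi,\eta)$ is bounded. So if $\alpha,\beta>\frac14$, then $m_\lambda\in L^2(w)$ for $j=2$, and (\ref{bounds}) applies.

Suppose that $\alpha\le\frac14$ and $K_\lambda+K_\lambda^\dagger\in\cH\otimes\cH$. Take nonzero, nonnegative $\varphi,\psi\in C_c^\infty(0,1)$, with the support of $\psi$ to the left of that of $\varphi$. Integration against $\varphi(s)\psi(v)$ is a continuous functional on $\cH^\beta\otimes\cH^\beta$, and it annihilates $K_\lambda^\dagger$. Hence $\cH^\alpha\otimes\cH^\alpha$ contains
\[
k(t,u)=1_{\{0\le u\le t\le1\}}\,q(t-u),\qquad q(x)=\iint J_0\big(2\sqrt{\lambda x(s-v)}\big)\varphi(s)\psi(v)\,ds\,dv.
\]
The function $q$ is entire and $q(0)>0$. Integrating by parts twice, we get, as $\xi\to\infty$ and uniformly in $|\tau|\le1$,
\[
\hat k(\xi,\tau-\xi)=\int_0^1e^{-i\xi x}q(x)\int_0^{1-x}e^{-i\tau u}du\,dx=\frac{q(0)}{i\xi}\int_0^1e^{-i\tau u}du+O(\xi^{-2}).
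\]
So $\|k\|^2$ is at least a positive multiple of $\int_{\xi_0}^\infty\xi^{-4\alpha}d\xi=\infty$ for some $\xi_0$, a contradiction. The case $\beta\le\frac14$ is symmetric. \qed

\begin{remark}\rm
The threshold $\frac14$ is familiar from the divergence of fractional Brownian motion with respect to itself \cite{CN}. With one parameter it can be avoided, because the symmetrized Ornstein--Uhlenbeck kernel $\frac12e^{-\theta|t-u|}$ is continuous. With two parameters the jumps survive symmetrization.
\end{remark}

Put $\sigma(\lambda)=(V_2(\lambda)+\lambda^{-2})^{1/2}$.

\begin{prop}\label{num}
The field $(F_{T,S})$ has a continuous version. For this version there is a constant $C=C(\alpha,\beta)$ such that, almost surely,
\[
\limsup_{TS\to\infty}\frac{|F_{T,S}|}{T^{2\alpha}S^{2\beta}\sigma(\lambda)\log\log\lambda}\le C.
\]
\end{prop}
\pf Fix $T,S$ with $\lambda\ge3$. The field $T^{-2\alpha}S^{-2\beta}F_{xT,yS}$, $(x,y)\in[0,1]^2$, has the same law as
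\[
Y(x,y)=I_2\big((W_{[0,x]}\otimes W_{[0,y]})m_\lambda\big).
\]
By Lemma \ref{W}(iii), Lemma \ref{sym}(ii) and (\ref{chaos}), for $p\ge2$,
\[
\|Y(x,y)-Y(x',y')\|_{L^p}\lesssim p\,\sigma(\lambda)\,(|x-x'|+|y-y'|)^{1/4}.
\]
Kolmogorov's criterion gives a continuous version on every large rectangle, hence on the quadrant. The dyadic grid of mesh $2^{-n}$ has $O(4^n)$ pairs of neighbors, and $Y(0,0)=0$. Chaining along these grids gives, for $p\ge16$,
\[
\big\|\sup|Y|\big\|_{L^p}\lesssim p\,\sigma(\lambda)\sum_{n\ge0}4^{n/p}2^{-n/4}.
\]
Thus $\|\sup|Y|\|_{L^p}\le C_0\,p\,\sigma(\lambda)$ with $C_0=C_0(\alpha,\beta)$.

Apply this to the rectangle with sides $2^k,2^l$, where $k,l\ge0$ and $k+l$ is large, and take $p=3\log(k+l)$. By Markov's inequality,
\[
P\Big(\sup_{T\le2^k,\,S\le2^l}|F_{T,S}|>3eC_0\log(k+l)\,2^{2\alpha k+2\beta l}\sigma(\theta2^{k+l})\Big)\le(k+l)^{-3}.
\]
The right side is summable over such $(k,l)$. So almost surely only finitely many of these events occur. Given $T,S\ge1$, choose $k,l$ with $2^{k-1}<T\le2^k$ and $2^{l-1}<S\le2^l$. As $TS\to\infty$ we have $\sigma(\theta2^{k+l})\asymp\sigma(\lambda)$ and $\log(k+l)\sim\log\log\lambda$. The claim follows. \qed

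We always use this continuous version. We turn to the denominator.

\begin{prop}\label{den}
As $TS\to\infty$,
\[
\frac{G_{T,S}}{T^{2\alpha+1}S^{2\beta+1}V_1(\lambda)}\to A_1\qquad\text{almost surely and in }L^2(\Omega).
\]
\end{prop}
\pf Take $j=1$, and let $s_i$ be the singular values of $K_\lambda\in L^2(\R^2)\otimes\cH$. Then $G^\lambda=\sum_is_i^2Z_i^2$ with independent standard normal $Z_i$. By Proposition \ref{norm}, Lemma \ref{sym}(iv) and (\ref{bounds}),
\[
\E G^\lambda=\|K_\lambda\|^2\sim A_1V_1(\lambda).
\]
Since $\nu>-\frac32$, Lemma \ref{sym}(i) and (\ref{bounds}) give $\|K_\lambda\|_{\op}^2\lesssim\lambda^{-1/2}V_1(\lambda)$. Therefore
\[
\mathrm{Var}\,G^\lambda=2\sum_is_i^4\le2\|K_\lambda\|_{\op}^2\|K_\lambda\|^2\lesssim\lambda^{-1/2}V_1(\lambda)^2.
\]
With (\ref{scale}), this proves convergence in $L^2(\Omega)$.

Fix $q>1$. Since $\sum_{k,l\ge0}q^{-(k+l)/2}<\infty$, Chebyshev's inequality and the Borel--Cantelli lemma give almost sure convergence along $(T,S)=(q^k,q^l)$ as $k+l\to\infty$. If $q^k\le T<q^{k+1}$ and $q^l\le S<q^{l+1}$, then
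\[
G_{q^k,q^l}\le G_{T,S}\le G_{q^{k+1},q^{l+1}}.
\]
By (\ref{V}), the lower and upper limits of the ratio in the statement then lie almost surely in $[q^{-c}A_1,q^cA_1]$, for some $c=c(\alpha,\beta)$. Let $q\downarrow1$ along a sequence. \qed

Comparing (\ref{rate}) with (\ref{V}), we see that
\begin{equation}\label{r}
r(\lambda)=\frac{\lambda V_1(\lambda)}{\sqrt{V_2(\lambda)}}\quad\text{if }\alpha+\beta\le\tfrac74,\qquad r(\lambda)=\lambda^2V_1(\lambda)\quad\text{if }\alpha+\beta\ge\tfrac74.
\end{equation}
In all cases $r(\lambda)\asymp\lambda V_1(\lambda)/\sigma(\lambda)$ for $\lambda\ge3$. We can now prove the first main result.

\begin{theorem}\label{main1}
Let $\theta>0$ and $\alpha,\beta\in(\frac14,1)$. Then
\[
\widehat\theta_{T,S}\to\theta\quad\text{almost surely as }TS\to\infty\text{ with }T,S\ge1.
\]
More precisely, with $\lambda=\theta TS$ and $r$ given by (\ref{rate}), there is a constant $C=C(\alpha,\beta)$ such that
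\[
\limsup_{TS\to\infty}\frac{r(\lambda)}{\log\log\lambda}\,\big|\widehat\theta_{T,S}-\theta\big|\le C\theta\qquad\text{almost surely.}
\]
\end{theorem}
\pf By (\ref{est}),
\[
\big|\widehat\theta_{T,S}-\theta\big|=\frac{\theta\,\sigma(\lambda)}{\lambda V_1(\lambda)}\cdot\frac{|F_{T,S}|}{T^{2\alpha}S^{2\beta}\sigma(\lambda)}\cdot\frac{T^{2\alpha+1}S^{2\beta+1}V_1(\lambda)}{G_{T,S}}.
\]
The bound follows from (\ref{r}) and Propositions \ref{num} and \ref{den}. It implies consistency because $r(\lambda)\gtrsim\lambda^{1/2}$. \qed

\begin{remark}\rm
As in the one-parameter case, the divergence integral in (\ref{est}) is not a pathwise integral. Proposition \ref{den} also provides strongly consistent estimators computed directly from the path, like the second estimator of \cite{HN}. For $\delta<\frac12$, one can take
\[
\frac1{TS}\Big(\frac{G_{T,S}}{A_1T^{2\alpha+1}S^{2\beta+1}}\Big)^{2/(1-2\alpha-2\beta)}.
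\]
\end{remark}

\section{Asymptotic distribution of the estimator}

For $H>\frac34$, let $(\mu_k^H)_{k\ge1}$ be the eigenvalues of the positive Hilbert--Schmidt operator on $L^2([0,1])$ with kernel $H(2H-1)|t-u|^{2H-2}$. For $\alpha,\beta>\frac34$ put
\begin{equation}\label{ros}
\cR=\sum_{k,l\ge1}\mu_k^\alpha\mu_l^\beta\,(Z_{k,l}^2-1),
\end{equation}
where the $Z_{k,l}$ are independent standard normal variables. Up to a constant factor, $\cR$ has the law of the Rosenblatt sheet of \cite{RST} at the point $(1,1)$. Let $Z$ be a standard normal variable independent of $\cR$.

\begin{prop}\label{numlaw}
As $\lambda\to\infty$, we have the following convergences in law:
\[
\begin{array}{ll}
V_2(\lambda)^{-1/2}F^\lambda\to\sqrt{A_2}\,Z&\quad\text{if }\alpha+\beta<\frac74,\\[3pt]
\lambda F^\lambda\to\sqrt{A_2}\,Z+\cR&\quad\text{if }\alpha+\beta=\frac74,\\[3pt]
\lambda F^\lambda\to\cR&\quad\text{if }\alpha+\beta>\frac74.
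\end{array}
\]
In the first case, $\E(F^\lambda)^2\sim A_2V_2(\lambda)$.
\end{prop}
\pf Take $j=2$. The three cases are $\nu>-2$, $\nu=-2$ and $\nu<-2$. By (\ref{bounds}) and Lemma \ref{sym}(i),
\[
\|K_\lambda^\hi\|_{\op}^2\lesssim\lambda^{-1/2}V_2(\lambda)+\lambda^{-2+\min(a,0)/4}.
\]
This is $o(V_2(\lambda))$ when $\nu\ge-2$; recall that $a<-1$ if $\nu=-2$. By Proposition \ref{norm}, Lemma \ref{clt} therefore applies to $V_2(\lambda)^{-1/2}K_\lambda^\hi$, with $A=A_2$, whenever $\nu\ge-2$.

If $\nu>-2$, then $\|K_\lambda^\lo\|^2=o(V_2(\lambda))$ by Lemma \ref{sym}(iv). Both assertions for the first case follow.

Let $\nu\le-2$. By Lemma \ref{sym}(iv), $\lambda K_\lambda^\lo$ converges in $\cH\otimes\cH$ to $\Theta=(W1)\otimes(W1)$. We identify $I_2(\Theta)$. For $H>\frac34$, the operator $L=\Lambda_H1_{[0,1]}$ is bounded on $L^2(\R)$. By the proof of Lemma \ref{W}, with $\gamma=\frac12-H$, the function $\Lambda W1$ is the kernel of
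\[
c_HP_+^\gamma\jb D^{2\gamma}(P_-^\gamma)^*=(L\chi_+)(L\chi_-)^*=LL^*.
\]
The operator $LL^*$ has the same nonzero eigenvalues as $L^*L$, whose kernel is $H(2H-1)|t-u|^{2H-2}$ on $[0,1]^2$. So $\Theta$ is symmetric with nonzero eigenvalues $\mu_k^\alpha\mu_l^\beta$, and $I_2(\Theta)$ has the law of $\cR$.

If $\nu=-2$, then $V_2(\lambda)=\lambda^{-2}$, and we conclude by Lemma \ref{clt} with $k=\Theta$. If $\nu<-2$, then $\lambda\|K_\lambda^\hi\|\to0$ by Lemma \ref{sym}(iii), so $\lambda F^\lambda\to I_2(\Theta)$ in $L^2(\Omega)$. \qed

\begin{theorem}\label{main2}
Let $\theta>0$ and $\frac14<\alpha\le\beta<1$. Let $r$, $A_1$, $A_2$ and $\cR$ be given by (\ref{rate}), (\ref{A}), (\ref{A2}) and (\ref{ros}). As $TS\to\infty$,
\[
r(\theta TS)\,\frac{\widehat\theta_{T,S}-\theta}{\theta}\xrightarrow{\ \rm law\ }\frac1{A_1}\times\begin{cases}\sqrt{A_2}\,Z&\text{if }\alpha+\beta<\frac74,\\ \sqrt{A_2}\,Z-\cR&\text{if }\alpha+\beta=\frac74,\\ -\cR&\text{if }\alpha+\beta>\frac74.\end{cases}
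\]
The limit is nondegenerate, and it is Gaussian if and only if $\alpha+\beta<\frac74$. In particular, if $\delta<\frac14$ and $\alpha+\beta<\frac74$, then
\begin{equation}\label{explicit}
(TS)^{3/4}\big(\widehat\theta_{T,S}-\theta\big)\xrightarrow{\ \rm law\ }N\left(0,\ 2\pi\sqrt\theta\,\frac{(\frac14-\delta^2)^2(\frac94-\delta^2)^2}{(\frac14-4\delta^2)(\frac94-4\delta^2)}\right).
\end{equation}
\end{theorem}
\pf By Proposition \ref{den}, $G^\lambda/V_1(\lambda)\to A_1$ in probability. The convergence then follows from (\ref{scale}), (\ref{r}), Proposition \ref{numlaw} and Slutsky's lemma. The third cumulant of $\cR$ is $8\sum_{k,l}(\mu_k^\alpha\mu_l^\beta)^3>0$, so the last two limits are not Gaussian. If $\delta<\frac14$, then (\ref{A}) gives $A_2/A_1^2=2\pi\Phi(\delta)^2/\Phi(2\delta)$, which yields (\ref{explicit}). \qed

Taking $\delta=0$ in (\ref{explicit}) gives (\ref{example}). Theorem \ref{main2} also shows that the almost sure rate in Theorem \ref{main1} is optimal up to the factor $\log\log\lambda$.

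\begin{remark}\rm
The quadratic variation of the fractional Brownian sheet has a non-Gaussian limit on the whole square $\alpha,\beta>\frac34$; see \cite{RST,PR}. For the estimator, the non-Gaussian region is the smaller triangle $\alpha+\beta\ge\frac74$. The reason is a competition between two contributions to $\E(F^\lambda)^2$ on that square. Bounded frequencies contribute $\lambda^{-2}$. Frequencies near the hyperbola $\xi\eta=\lambda$ contribute $\lambda^{3/2-2\alpha-2\beta}$.
\end{remark}

\begin{remark}\label{compare}\rm
We compare our results with \cite{CT}, using the numbering of its arXiv version. Let $\alpha,\beta\in(\frac12,\frac58)$. The conclusion of \cite[Theorem 1]{CT} is correct and is contained in Theorem \ref{main1}.

However, Proposition \ref{numlaw} shows that $F_{T,S}/(\E F_{T,S}^2)^{1/2}\to N(0,1)$, contrary to \cite[Proposition 4]{CT}. The argument given there drops the cosine in the expansion $J_0(x)=\sqrt{2/(\pi x)}\cos(x-\frac\pi4)+O(x^{-3/2})$. This can give an upper bound, but not the lower bound that the argument needs.

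The same oscillations affect \cite[Proposition 3]{CT}, which asserts that $T^{-2\alpha-1/2+\eps}S^{-2\beta-1/2+\eps}\E G_{T,S}\to\infty$ for every $\eps>0$. By our Proposition \ref{den}, this quantity is of order $(TS)^{1-\alpha-\beta+\eps}$, so it tends to zero for small $\eps$. Finally, \cite[Lemma 2]{CT} derives an almost sure lower bound from growth of the mean alone. That step needs a concentration estimate, such as the variance bound in the proof of Proposition \ref{den}.
\end{remark}

\end{document}
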